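# Defense Placement in Second Order Network Games: An Elementary Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pirani, Taylor and Sinopoli introduced two zero-sum games on second-order networks, with explicit payoffs $J_1$ and $J_2$. Their main result concerns a connected undirected graph on which each player picks one node and the defender moves first. An optimal defense is then a node of largest degree for $J_1$, and a node of the effective center for $J_2$. This paper proves the first statement by counting undefended nodes, and the second by adding up the equations of one linear system. The same two ideas handle $f$ nodes per player. For $J_1$ and at least $2f$ nodes, the count also gives the exact gain at which a best attack can avoid the $f$ defended nodes of largest degree. This corrects the original multi-node theorem on stars. An exchange argument shows that defending these nodes is optimal for $J_1$ at every positive gain. Finally, we show that $J_2$ is the squared $\mathcal H_2$ norm from attack to velocity, whereas $J_1$ is in general only a weighted version of that quantity.

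## I. Introduction

### A. Motivation

An operator who can add feedback at only a few nodes of a network must choose them before an attacker chooses its targets. For two standard second-order control laws, Pirani, Taylor and Sinopoli [1] modeled this as a Stackelberg game and found that the best location is given by a centrality measure. Our aim is to derive these answers directly from the definitions, without the game matrix or the results on grounded Laplacians used in [1].

### B. Related Work

The closest work is [1]. Related games for first-order consensus are studied in [2], [3], and centrality guides the placement of monitors in [4].

The game on $J_1$ is a security game with additive payoff. When protection is perfect, Bier and Gutfraind [5] observe that guarding the most valuable assets is optimal, and Emadi and Bhattacharya [6] treat mixed strategies. Here protection is partial, so a defended node can remain the best target. Our exchange argument is the classical swap behind rearrangement inequalities [7, Ch. 6].

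The resistance identity behind the game on $J_2$ is known from leader selection. Fitch and Leonard [8] treat a single leader through a rank-one update of the Laplacian pseudoinverse. Patterson, Yi and Zhang [9], like [1], use an augmented electrical network. We offer a direct derivation and claim no novelty for the identity. The energy computation of $\mathcal H_2$ norms is also standard; see [10] for such norms in swing dynamics.

### C. Contributions

Theorems 1–4 are numbered as in [1], whose main result consists of Theorems 1 and 3. Throughout, the graph is connected and undirected, strategies are pure, and both players pick the same number of nodes.

- **One count proves Theorems 1 and 2.** The single-node proof in [1] is already short. Its multi-node proof needs a $\binom nf\times\binom nf$ matrix, a formula for the entries in terms of overlaps, and an estimate of the overlap terms. One paragraph replaces both proofs and gives the sharp threshold. It covers Theorem 2 of [1] except for a range of gains on stars, where the attacker's response stated there is false (Remark 1).

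- **One summation proves Theorem 3.** It uses only the definition of effective resistance, with no auxiliary node, grounded-Laplacian formula, series law or pseudoinverse. Theorem 4 follows similarly.

- **Two further results clarify the scope.** Proposition 1 and Example 1 correct the $\mathcal H_2$ interpretation of $J_1$. Proposition 2 removes the gain restriction on the defender's strategy for $J_1$. The proofs of Theorems 1–4 use neither proposition.

The proofs are collected in the Appendix.

## II. Graph Theory

Let $\mathcal G$ be a connected simple undirected graph on $\mathcal V=\{1,\dots,n\}$, $n\ge2$. Number the nodes so that their degrees satisfy
$$d_1\ge d_2\ge\dots\ge d_n .$$
The Laplacian $L$ is symmetric, its columns sum to zero, and its kernel consists of the constant vectors. We write $\mathbf e_j$ for the $j$-th unit vector.

The *effective resistance* $R_{ij}$ is the voltage that drives a unit current from $j$ to $i$. That is,
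$$R_{ij}=z_j-z_i\quad\text{whenever}\quad Lz=\mathbf e_j-\mathbf e_i. \tag{1}$$
Note that $R_{ii}=0$, and $R_{ij}=z^TLz>0$ for $i\ne j$. If edges have other conductances, (1) is used with the weighted Laplacian. The *effective center* is the set of nodes $i$ minimizing $\max_jR_{ij}$. The *center* is defined in the same way with graph distance.

## III. System Model and Preliminaries

The agents have positions $x\in\mathbb R^n$ and velocities $v\in\mathbb R^n$. The defender installs feedback of gain $k>0$ on a nonempty set $\mathfrak D\subseteq\mathcal V$. Put
$$P=\sum_{i\in\mathfrak D}\mathbf e_i\mathbf e_i^T,\qquad H=I+kP,\qquad \bar L=L+kP.$$
Since $\mathcal G$ is connected, $\bar L$ is positive definite. The two control laws are
$$u=-Lx-Hv, \tag{2a}$$
$$u=-\bar Lx-\bar Lv. \tag{2b}$$

### A. Attack Model

The attacker injects signals into both states of each node in a set $\mathfrak F$. If $F$ is the matrix with columns $\mathbf e_j$, $j\in\mathfrak F$, then
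$$\dot x=v+F\zeta_1,\qquad \dot v=u+F\zeta_2. \tag{3}$$

### B. Attacker-Defender Game

Let $c_j=(d_j+1)/2$, so that $c_1\ge\dots\ge c_n>0$.

**Definition 1** ([1, Eq. (7)]). Fix $1\le f\le n$. The players choose sets with $|\mathfrak D|=|\mathfrak F|=f$. The attacker maximizes, and the defender minimizes, one of the payoffs
$$J_1(\mathfrak F,\mathfrak D)=\sum_{j\in\mathfrak F}\frac{c_j}{H_{jj}},\qquad
J_2(\mathfrak F,\mathfrak D)=\frac12\sum_{j\in\mathfrak F}\bigl(1+[\bar L^{-1}]_{jj}\bigr). \tag{4}$$
A defense is *optimal* if it minimizes $\max_{\mathfrak F}J(\mathfrak F,\mathfrak D)$. An optimal defense together with a best response to it is a *Stackelberg solution*. Its payoff is the *value* of the game.

The theorems of [1] are stated for the payoffs (4), and so are ours. These payoffs are related to the dynamics as follows.

**Proposition 1.** Under (2b), $J_2$ is the squared $\mathcal H_2$ norm of (3) from $(\zeta_1,\zeta_2)$ to $v$. Under (2a), $J_1$ is the squared $\mathcal H_2$ norm when the output is $H^{1/2}v$ and both inputs at each attacked node $j$ are multiplied by $H_{jj}^{-1/2}$.

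Proposition 1 of [1] asserts the formula for $J_1$ without these weights. However, the Gramian block $\frac12LH^{-1}$ proposed there is symmetric only if $L$ and $H$ commute. Example 1 shows that the weights cannot be dropped.

## IV. Attacker-Defender Game on $J_1$

Say that node $j$ is *worth* $c_j$ if it is undefended and $c_j/(1+k)$ if it is defended. The attacker collects the total worth of its nodes. For $2f\le n$, define
$$k_f=\frac{d_1-d_{2f}}{d_{2f}+1},\qquad\text{so that}\qquad k\ge k_f\iff\frac{c_1}{1+k}\le c_{2f}. \tag{5}$$

### A. Single Attacked and Single Defense Node

**Theorem 1.** Let $f=1$ and $k\ge(d_1-d_2)/(d_2+1)$. Defending a node of largest degree, and attacking a node of largest degree among the others, is a Stackelberg solution for $J_1$. The value is $(d_2+1)/2$.

**Example 1.** Take the star with three leaves, let $k=2$, and defend the hub. Under $J_1$ the hub is worth $2/3$ and a leaf is worth $1$, so the attacker picks a leaf. The unweighted squared $\mathcal H_2$ norm, however, is $67/66$ for an attack on the hub and at most $1$ for an attack on a leaf (Appendix E). Theorem 1 would therefore be false with that norm in place of $J_1$.

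### B. Multiple Attacked and Multiple Defense Nodes

**Theorem 2.** Let $n\ge2f$, $\mathfrak D^*=\{1,\dots,f\}$ and $\mathfrak F^*=\{f+1,\dots,2f\}$. This pair is a Stackelberg solution for $J_1$ if and only if $k\ge k_f$. In that case the value is $c_{f+1}+\dots+c_{2f}$.

**Remark 1 (The original hypothesis).** Theorem 2 of [1] asserts this solution whenever $n\ge 2f$ and $k\ge(fd_1-2)/2$. That hypothesis implies $k\ge k_f$, except when $f=1$ and $\mathcal G$ is a star with $n\ge3$.

Indeed, $k_f=0$ if $n=2$. If $n\ge3$, then $d_1\ge2$. Outside the exceptional case we also have $f(d_{2f}+1)\ge3$, so
$$(k+1)(d_{2f}+1)\ge\tfrac12fd_1(d_{2f}+1)\ge\tfrac32d_1\ge d_1+1.$$

On a star with $f=1$, the hub is an optimal defense for every $k$, since any other defense concedes the largest possible payoff $c_1$. But $k_1=(n-2)/2$, while [1] allows $k\ge(n-3)/2$. For $(n-3)/2\le k<(n-2)/2$ the attacker strictly prefers the defended hub, contrary to the statement there. For instance, if $n=4$ and $k=1/2$, the hub is worth $4/3$ and a leaf is worth $1$.

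The defender's half of Theorem 2 needs neither of its restrictions.

**Proposition 2.** For every $k>0$ and $1\le f\le n$, the set $\{1,\dots,f\}$ is an optimal defense for $J_1$.

A best response consists of $f$ nodes of greatest worth, so sorting solves this game at every gain.

## V. Attacker-Defender Game on $J_2$

### A. Single Attacked and Single Defense Node

**Theorem 3.** Let $f=1$ and $k>0$. If $i$ is defended and $j$ is attacked, then
$$J_2=\tfrac12\left(1+\tfrac1k+R_{ij}\right). \tag{6}$$
Hence the optimal defenses are exactly the nodes of the effective center. The best responses to $i$ are exactly the nodes $j$ maximizing $R_{ij}$.

**Corollary 1 (Trees).** If, in addition, $\mathcal G$ is a tree, the optimal defenses are the nodes of its center. The best responses are the nodes farthest from the defended one.

**Remark 2 (Nash equilibria).** Let $f=1$. In both games, the defender's only best reply to an attack on $j$ is $j$ itself. A pure Nash equilibrium therefore places both players on one node $j$. For $J_1$, the attacker has no profitable deviation exactly when $c_j/(1+k)\ge c_l$ for all $l\neq j$, that is, when $j=1$ and $k\le k_1$. For $J_2$, it always has one, by (6). This recovers Propositions 2 and 3 of [1].

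### B. Multiple Attacked and Multiple Defense Nodes

Join a new node $\ell$ to each node of $\mathfrak D$ by an edge of conductance $k$. Let $R^{\mathfrak D}$ denote effective resistance in this extended graph.

**Theorem 4.** For every $k>0$ and $1\le f\le n$,
$$J_2(\mathfrak F,\mathfrak D)=\frac f2+\frac12\sum_{j\in\mathfrak F}R^{\mathfrak D}_{\ell j}.$$
Hence the optimal defenses are the $f$-sets minimizing $\max_{|\mathfrak F|=f}\sum_{j\in\mathfrak F}R^{\mathfrak D}_{\ell j}$. The best responses are the sets attaining this maximum.

## Appendix

### A. Proof of Theorems 1 and 2

Let $k\ge k_f$. Any defense leaves at least $f$ of the nodes $1,\dots,2f$ undefended, and attacking $f$ of these earns at least $c_{f+1}+\dots+c_{2f}$. Against $\mathfrak D^*$, each node of $\mathfrak F^*$ is worth at least $c_{2f}$, and by (5) every other node is worth at most $c_{2f}$. So $\mathfrak F^*$ is a best response. It earns exactly $c_{f+1}+\dots+c_{2f}$, so $\mathfrak D^*$ is optimal.

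If $k<k_f$, then by (5) replacing node $2f$ with node $1$ strictly improves $\mathfrak F^*$. This proves Theorem 2, and Theorem 1 is the case $f=1$. ∎

*Ties.* Equal degrees may be ordered arbitrarily. If $k\ge k_f$ and $d_f>d_{f+1}$, every other defense exposes one of the nodes $1,\dots,f$. The lower bound is then strict, so $\mathfrak D^*$ is the only optimal defense. If $k>k_f$, the nodes of $\mathfrak D^*$ are worth less than $c_{2f}$, so every best response to $\mathfrak D^*$ avoids them.

### B. Proof of Theorem 3 and Corollary 1

Let $z=\bar L^{-1}\mathbf e_j$, so that
$$Lz+kz_i\mathbf e_i=\mathbf e_j.$$
Add these $n$ equations. The columns of $L$ sum to zero, so $kz_i=1$. The system now reads $Lz=\mathbf e_j-\mathbf e_i$, and (1) gives
$$[\bar L^{-1}]_{jj}=z_j=z_i+R_{ij}=\tfrac1k+R_{ij}.$$
This is (6). Only the term $R_{ij}$ depends on the players' choices, which proves the theorem.

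In a tree, the unit current follows the unique path from $j$ to $i$, and the potential drops by one along each edge of that path. So $R_{ij}$ is the graph distance, which proves the corollary. ∎

### C. Proof of Theorem 4

Extend $z=\bar L^{-1}\mathbf e_j$ by $z_\ell=0$, and let $L'$ be the Laplacian of the extended graph. The equation $L'z=\mathbf e_j-\mathbf e_\ell$ holds at the original nodes, where it reads $\bar Lz=\mathbf e_j$. It then holds at $\ell$ too, because the entries on each side sum to zero. By (1), $R^{\mathfrak D}_{\ell j}=z_j=[\bar L^{-1}]_{jj}$. Substituting in (4) finishes the proof. ∎

### D. Proof of Proposition 2

Put $\theta=1/(1+k)$. If $\mathfrak D\ne\{1,\dots,f\}$, choose $a\le f<b$ with $a\notin\mathfrak D$ and $b\in\mathfrak D$. Move the feedback from $b$ to $a$. The worths of these two nodes change from $(c_a,\theta c_b)$ to $(\theta c_a,c_b)$, and all others stay the same. Consider any attack on the new defense.

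- If it contains neither node, it earns the same against the old defense.
- If it contains both, it earns $(1-\theta)(c_a-c_b)\ge0$ more against the old defense.
- If it contains exactly one, that node is worth at most $c_a$. The attack that uses $a$ as this node earns at least as much against the old defense.

So the move does not raise the attacker's best payoff. At most $f$ moves lead to $\{1,\dots,f\}$. ∎

### E. Proof of Proposition 1 and Example 1

The squared $\mathcal H_2$ norm is the sum of the output energies of the impulse responses. The two impulses at node $j$ start free motions from $(x,v)=(\mathbf e_j,0)$ and $(0,\mathbf e_j)$. Along free motions, differentiation gives
$$\text{for (2a):}\quad E=\tfrac12x^TLx+\tfrac12|v|^2,\qquad \dot E=-v^THv,$$
$$\text{for (2b):}\quad E=\tfrac12|x|^2+\tfrac12v^T\bar L^{-1}v,\qquad \dot E=-|v|^2.$$
For (2a), regard $x$ modulo constant vectors. In both cases $E$ is then positive definite, and $\dot E\equiv0$ forces $v\equiv0$, hence $u\equiv0$ and $x\equiv0$.

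By LaSalle's principle [11, Sec. 4.2], a linear system is asymptotically stable if some positive definite quadratic form is nonincreasing along all motions and constant along no nonzero motion. Thus $E\to0$, and the integral of $-\dot E$ equals $E(0)$.

For (2b), the two initial energies add up to $\frac12(1+[\bar L^{-1}]_{jj})$. For (2a), they add up to $c_j$, which becomes $c_j/H_{jj}$ after the inputs are scaled. Summing over $j\in\mathfrak F$ proves Proposition 1.

In Example 1 we have $|v|^2\le v^THv$, so an attack on a leaf $j$ has unweighted squared norm at most $c_j=1$. In an attack on the hub, the three leaves move together. Let $q$ be the position of the hub minus that of a leaf, and let $p$ and $r$ be their respective velocities. Then
$$\dot q=p-r,\qquad \dot p=-3q-3p,\qquad \dot r=q-r.$$
The quadratic form
$$V(q,p,r)=\tfrac1{66}\left(54q^2+13p^2+81r^2+12qp+36qr+6pr\right)$$
satisfies $\dot V=-(p^2+3r^2)=-|v|^2$, and it tends to zero by the stability just shown. The unweighted squared norm is therefore $V(1,0,0)+V(0,1,0)=67/66$. ∎

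## VI. Conclusion

For the payoffs of [1], degree centrality appears because $f$ feedback loops leave at least $f$ of the $2f$ most valuable nodes undefended. The effective center appears because a single loop absorbs the whole injected current, and so adds the same constant $1/k$ wherever it is placed. The game for control law (2a) with the unweighted $\mathcal H_2$ norm differs from the game on $J_1$, and its optimal defense is not determined here.
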